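\documentclass[letterpaper,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\P{{\mathsf P}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Cost of Separation in Broadcasting\\ Correlated Sources to Many Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lossless transmission of $K$ correlated discrete memoryless sources over a $K$-receiver discrete memoryless broadcast channel is considered. Separate source and channel coding is shown to need at most $\sqrt{2K-1}$ times the bandwidth of the best joint code. For some sources and channels it needs at least $K^{1/4}/4$ times that bandwidth, even with arbitrary codes and a message for every subset of the receivers. The square root is the exact order in three restricted settings. For sources of equal entropy, the worst-case factor is exactly $\sqrt K$ with one common and $K$ private messages when $K$ is a perfect square, and it is within $3/2$ of $\sqrt K$ when the audiences of any two messages are nested or disjoint. For linear deterministic channels with linear channel encoders and arbitrary audiences, it lies between $\sqrt K/2$ and $\sqrt{2K-1}$. With arbitrary audiences and nonlinear codes, the exponent is left between $1/4$ and $1/2$. Finally, the sources for which separation is optimal over every channel are characterized in terms of their common parts.
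\end{abstract}

\section{Introduction}

A sender observes $n$ independent copies of a tuple $S=(S_1,\dots,S_K)$ of correlated finite random variables. It encodes them into $\lfloor\kappa n\rfloor$ inputs of a discrete memoryless broadcast channel (DM-BC) $W=p(y_1,\dots,y_K|x)$. Receiver $k$ must reproduce $S_k^n$ from its own output sequence. Let $\kappa^*(S,W)$ be the infimum of the bandwidth ratios $\kappa$ at which
\[
\P\{\hat S_k^n\ne S_k^n\text{ for some }k\}
\]
can be made to vanish as $n\to\infty$. We assume throughout that every $H(S_k)$ is positive and that $\kappa^*$ is finite.

Most work on this problem concerns two receivers. Han and Costa~\cite{HanCosta} found a sufficient condition for reliable transmission, later corrected by Kramer and Nair~\cite{KramerNair}. Minero and Kim~\cite{MineroKim} derived it from a multivariate covering lemma and showed that it can be stated without the common part of the sources. Necessary conditions appear in~\cite{KLS,KhezeliChen1}.

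Two special cases are the source coding problem of Gray and Wyner~\cite{GrayWyner} and the channel coding problem studied by Marton~\cite{Marton}. Concatenating codes for these two problems gives \emph{separate} source and channel coding. This is optimal for more capable channels and for degraded source sets~\cite{KangKramer,KLS}, but an example in~\cite{HanCosta} shows that it is not optimal in general. With two receivers, however, plain time division is already within a factor of two of the best joint code. Whether joint coding can ever give a large gain is therefore a question about many receivers. Large gains are known for computation over multiple access channels~\cite{NazerGastpar}, and approximate separation theorems are known for independent sources in networks~\cite{Tian}. For lossless broadcasting of correlated sources, we know of no published guarantee of smaller order than the factor $K$ of time division, and of no published proof that the gain over the best separate scheme is unbounded.

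In this paper, we show that the worst-case loss of separation grows polynomially in $K$, and no faster than $\sqrt K$. One source code, chosen without knowledge of the channel, is within a factor $\sqrt{2K-1}$ of optimal over every DM-BC. In the other direction, we give a source and a channel for which uncoded transmission beats every separate scheme by a factor $K^{1/4}/4$. The square root is the correct order if the messages are arranged hierarchically, or if the channel and its encoder are linear. We do not determine the exponent when both restrictions are dropped.

None of these bounds requires knowing the capacity region, for which Marton's inner bound is not tight even with two receivers~\cite{HuangLiuLiu}. For the upper bound, we turn an arbitrary joint code into channel codes. This kind of reduction is used in~\cite{Tian,KhezeliChen2}, and here it is carried out with the multivariate covering lemma. The new step is a minimax argument that decides which sources to multicast and which to send privately. For the lower bound, we observe that separation forces the entropy function of the source to be close to a coverage function. Polynomial gaps between abstract polymatroids and coverage functions are known~\cite{Devanur}, but they come from the matroids of~\cite{BalcanHarvey}, which to our knowledge have not been shown to be entropy functions. We obtain such a gap for an actual source, namely the values of a random bivariate polynomial.

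Section~II defines separate coding and recalls the tools we need. Section~III states the results. Sections~IV and~V prove the general upper and lower bounds, and Section~VI discusses the gap that remains. The other proofs are in the appendices. Typicality is as in~\cite{ElGamalKim}. We write $[K]=\{1,\dots,K\}$, $S_B=(S_k:k\in B)$, $h(B)=H(S_B)$, and $H_k=H(S_k)$.

\section{Separate Source and Channel Coding}

A separate scheme may use one message $M_A$ for each nonempty $A\subseteq[K]$. We call $A$ the \emph{audience} of $M_A$. A rate vector is written $R=(R_A)$, and $e_A$ denotes the unit vector at $A$.

Let $\cR(S)$ be the closure of the set of $R$ for which $S^n$ can be encoded into messages $M_A\in[1:2^{nR_A}]$ so that each $S_k^n$ is recovered from $(M_A:A\ni k)$ with vanishing error probability. For $K=2$ this is the Gray--Wyner region. Let $\cC(W)$ be the capacity region of $W$ for independent uniform messages, where $M_A$ must be decoded by every receiver in $A$. Both regions are closed and convex. The \emph{loss of separation} is
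\[
L(S,W)=\frac{\inf\{\kappa:\ \cR(S)\cap\kappa\,\cC(W)\ne\emptyset\}}{\kappa^*(S,W)}.
\]
A source code and a channel code can always be concatenated, by shifting each message randomly and then fixing a good shift. Hence $L\ge1$.

For a family $\cA$ of audiences, $L_\cA$ denotes the loss when $R$ must be supported on $\cA$. The \emph{Gray--Wyner family} consists of $[K]$ and the $K$ singletons. A family is \emph{laminar} if any two of its members are nested or disjoint. Laminar families include private messages, degraded message sets, and multicast to a hierarchy of groups.

A channel is \emph{linear} if $Y_k=f_k(X)$ for linear maps $f_k$ between vector spaces over a finite field $\F_q$. For such a channel, $\cC_{\rm lin}$ and $L_{\rm lin}$ are defined by allowing only $\F_q$-linear channel encoders. The source code remains arbitrary. The \emph{matched source} of a linear channel is $S_k=f_k(Z)$ with $Z$ uniform on the input space. It has $\kappa^*=1$, since sending $X=Z$ works and $H_k$ equals the capacity to receiver $k$. For linear channels we take logarithms to base $q$.

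We use two standard bounds. The first is the cut-set bound. Define the \emph{coverage function}
\[
c_R(B)=\sum_{A:\,A\cap B\ne\emptyset}R_A .
\]
By Fano's inequality,
\begin{align}
c_R(B)&\ge h(B) &&\text{if }R\in\cR(S),\label{eq:src}\\
c_R(B)&\le\kappa\log|\mathcal Y_B| &&\text{if }R\in\kappa\,\cC(W),\label{eq:chn}
\end{align}
where $\mathcal Y_B$ is the set of possible values of $(Y_k:k\in B)$. For a linear channel and its matched source, $\log|\mathcal Y_B|=h(B)$.

The second is Marton's scheme with one codebook for each message.

\begin{lem}\label{lem:marton}
Let $(U_A:A\in\cA)$ be finite random variables jointly distributed with the channel input. A nonnegative vector $R$ supported on $\cA$ belongs to $\cC(W)$ if
\[
\sum_{A\in\cF}R_A<H(U_A:A\in\cF)-\sum_{A\in\cF}\max_{k\in A}H(U_A|Y_k)
\]
for every nonempty $\cF\subseteq\cA$.
\end{lem}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

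\section{The Loss of Separation}

Our first result is an approximate separation theorem for all sources and channels.

\begin{thm}\label{thm:upper}
For every source $S$ there is a vector $R\in\cR(S)$, supported on a laminar family of at most $2K-1$ audiences, such that
\[
R\in\sqrt{2K-1}\;\kappa^*(S,W)\,\cC(W)\quad\text{for every DM-BC }W.
\]
In particular, $L(S,W)\le\sqrt{2K-1}$. If $H_1=\dots=H_K$, the same holds with the factor $\sqrt K$ and the Gray--Wyner family. In both cases, $\cC$ may be replaced by $\cC_{\rm lin}$ when $W$ is linear.
\end{thm}

The second shows that no choice of messages and codes achieves a constant or polylogarithmic factor.

\begin{thm}\label{thm:lower}
For every $K\ge4$ there is a linear channel with $K$ receivers whose matched source satisfies
\[
L(S,W)\ge\tfrac14K^{1/4}.
\]
\end{thm}

The third shows that the square root in Theorem~\ref{thm:upper} cannot be improved by schemes of the kind used there.

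\begin{thm}\label{thm:tight}
For every $K\ge2$ there is a linear channel with $K$ receivers whose matched source has $H_1=\dots=H_K$ and satisfies the following.
\begin{itemize}
\item[a)] $L_\cA\ge\sqrt K$ for the Gray--Wyner family, if $K$ is a perfect square.
\item[b)] $L_\cA>\sqrt K-3/2$ for every laminar family $\cA$.
\item[c)] $L_{\rm lin}\ge\sqrt K/2$, with all $2^K-1$ audiences allowed.
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\emph{Remark 1:} Together, the three theorems give the following bounds on the worst-case loss.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllcc}
\hline
Audiences & Sources & Channels and encoders & At least & At most\\
\hline
Gray--Wyner, $K$ a square & equal entropies & arbitrary & $\sqrt K$ & $\sqrt K$\\
laminar & equal entropies & arbitrary & $\sqrt K-3/2$ & $\sqrt K$\\
laminar & arbitrary & arbitrary & $\sqrt K-3/2$ & $\sqrt{2K-1}$\\
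arbitrary & arbitrary & linear & $\sqrt K/2$ & $\sqrt{2K-1}$\\
arbitrary & arbitrary & arbitrary & $K^{1/4}/4$ & $\sqrt{2K-1}$\\
\hline
\end{tabular}
\end{center}

\emph{Remark 2:} For a deterministic DM-BC, the proof of Theorem~\ref{thm:upper} also gives a single-letter approximation of the optimal bandwidth:
\begin{equation}\label{eq:det}
\kappa_{\rm cut}\le\kappa^*\le\sqrt{2K-1}\,\kappa_{\rm cut},
\qquad
\kappa_{\rm cut}=\min_{p(x)}\max_{B\ne\emptyset}\frac{H(S_B)}{H(Y_B)}.
\end{equation}

The crudest separate scheme sends the whole source to every receiver. When the number of receivers is not limited, there may be essentially nothing better.

\begin{thm}\label{thm:many}
Every source and channel satisfy $L(S,W)\le H(S)/\min_kH_k$. Conversely, for every integer $r\ge2$ and every $\e>0$, there is a linear channel, with a number of receivers depending on $r$ and $\e$, whose matched source has $H(S)=rH_k$ for all $k$ and $L(S,W)>r-\e$.
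\end{thm}
\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

At the other extreme are the sources that never incur a loss. Let $C_A$ be the G\'acs--K\"orner common part~\cite{GacsKorner} of $(S_k:k\in A)$, that is, the finest random variable that is a function of each of them. Thus $C_{\{k\}}=S_k$. Write $C_{>A}=(C_{A'}:A'\supsetneq A)$.

\begin{thm}\label{thm:zero}
A source satisfies $L(S,W)=1$ for every DM-BC $W$ if and only if
\begin{equation}\label{eq:zero}
\sum_{A\ne\emptyset}H(C_A|C_{>A})=H(S).
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

\emph{Remark 3:} For $K=2$, condition~\eqref{eq:zero} says that $S_1$ and $S_2$ are conditionally independent given their common part. These are the Markov sources of~\cite{KLS}. Common parts thus decide whether separation is always optimal, but they are a poor guide to a good separate scheme. Suppose that the $S_k$ are the values of a random affine function at $K$ distinct points of $\F_q$. No two of them have a nontrivial common part, and by \eqref{eq:src} and \eqref{eq:chn}, private messages lose a factor $K/2$ over the matched channel. Like the joint scheme of~\cite{MineroKim}, the scheme in Theorem~\ref{thm:upper} makes no use of common parts.

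\section{Proof of Theorem \ref{thm:upper}}

The scheme selects a set $T$ of sources and describes them in nested multicast messages. Each remaining source is sent privately. We first show that any channel able to carry the source supports both kinds of messages at certain rates. We then show that a suitable time sharing between sets $T$ has small cost. Number the receivers so that $H_1\ge\dots\ge H_K$.

\emph{Channel coding}: The following rates depend on the channel only through $\kappa^*=\kappa^*(S,W)$.

\begin{lem}\label{lem:reuse}
The region $\kappa^*\cC(W)$ contains
\begin{itemize}
\item[i)] the vector $(\min_{k\in A}H_k)\,e_A$, for every nonempty $A$;
\item[ii)] every vector $\sum_k\rho_ke_{\{k\}}$ with $\rho_k\ge0$ and $\sum_{k\in B}\rho_k\le h(B)$ for all $B$.
\end{itemize}
If $W$ is linear, then $\kappa^*\cC_{\rm lin}(W)$ contains them as well.
\end{lem}
\begin{IEEEproof}
Fix $\kappa>\kappa^*$ and a reliable sequence of joint codes of length $N=\lfloor\kappa n\rfloor$. Regard $N$ channel uses as one use of a larger channel, whose input is the codeword of $S^n$. Fano's inequality gives $H(S_k^n|Y_k^N)=o(n)$.

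For i), apply Lemma~\ref{lem:marton} with $\cA=\{A\}$ and $U_A=S^n$. It allows every rate below
\[
\min_{k\in A}I(S^n;Y_k^N)\ge n\min_{k\in A}H_k-o(n).
\]
For ii), apply it to the singletons with $U_{\{k\}}=S_k^n$. The bound on the sum rate of a set $B$ is then $nh(B)-o(n)$. So for fixed $\eta\in(0,1)$ and large $n$, the rates $(1-\eta)n\rho_k$ are allowed. Divide by $N$, and let $n\to\infty$, $\eta\to0$, and $\kappa\to\kappa^*$.

Now let $W$ be linear, with input space of dimension $D$, and let $g(B)$ be the rank of $(f_k:k\in B)$. Fano's inequality gives $h(B)\le\kappa^*g(B)$. It therefore suffices to place the vectors in i) and ii), with $g$ in place of $h$, in $\cC_{\rm lin}$.

For i), over $N$ uses we need a subspace of inputs that meets the kernel of each receiver in $A$ trivially. By counting, such a subspace of dimension $d$ can be enlarged as long as $\sum_{k\in A}q^{d+N(D-g(\{k\}))}<q^{ND}$. Hence there is one of dimension at least $N\min_{k\in A}g(\{k\})-\log_qK$.

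For ii), Rado's theorem~\cite{Rado} states that one can choose $d_k$ vectors from each of the subspaces $V_k$, all linearly independent, provided $\sum_{k\in B}d_k\le\dim\sum_{k\in B}V_k$ for all $B$. Let $V_k$ be the space of linear functionals of $X^N$ observed by receiver $k$, and let $d_k=\lfloor N\rho_k\rfloor$. A linear encoder can then set the chosen functionals equal to the message symbols.
\end{IEEEproof}

\emph{Source coding}: Fix $T\subseteq[K]$ and put
\[
x_k(T)=\begin{cases}H(S_k\,|\,S_l:l\in T,\ l>k),&k\in T,\\0,&k\notin T.\end{cases}
\]
For $k\in T$, describe $S_k^n$ given $(S_l^n:l\in T,\,l>k)$ at rate $x_k(T)$, in the message with audience $[k]$. For $k\notin T$, describe $S_k^n$ at rate $H_k$, in the message with audience $\{k\}$. A receiver $k\in T$ gets the messages with audiences $[l]$ for all $l\ge k$. It therefore recovers $S_l^n$ for all $l\in T$ with $l\ge k$, in decreasing order of $l$.

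Now time share between sets $T$ according to a distribution $\pi$. This shows that $\cR(S)$ contains
\[
R=\sum_k\E_\pi[x_k(T)]\,e_{[k]}+\sum_kH_k\,\pi\{k\notin T\}\,e_{\{k\}} .
\]
The initial segments and the singletons form a laminar family of $2K-1$ sets.

\emph{Bandwidth}: For nonempty $B$, define
\[
a(T)=\sum_k\frac{x_k(T)}{H_k},\qquad
\Phi(T,B)=a(T)+\sum_{k\in B\setminus T}\frac{H_k}{h(B)} .
\]
Send the multicast messages one after another, using part i) of Lemma~\ref{lem:reuse}. Then send all private messages together, using part ii). This gives
\[
R\in\Big(\max_B\E_\pi\Phi(T,B)\Big)\,\kappa^*\cC(W),
\]
and likewise for $\cC_{\rm lin}$. The function $\Phi$ depends only on the source.

\emph{Minimax argument}: By the minimax theorem,
\[
\min_\pi\max_B\E_\pi\Phi(T,B)=\max_\nu\min_T\E_\nu\Phi(T,B),
\]
where $\nu$ ranges over distributions of $B$. So it suffices to fix $\nu$ and find one good set $T$. Let
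\[
u_k=H_k\,\E_\nu\!\left[\frac{1\{k\in B\}}{h(B)}\right],
\qquad\text{so that}\qquad
\E_\nu\Phi(T,B)=a(T)+\sum_{k\notin T}u_k .
\]
If a vector $x$ satisfies $\sum_{k\in B}x_k\le h(B)$ for all $B$, then
\begin{equation}\label{eq:dual}
\sum_ku_k\frac{x_k}{H_k}=\E_\nu\!\left[\frac{\sum_{k\in B}x_k}{h(B)}\right]\le1 .
\end{equation}
The vector $x(T)$ has this property, by the chain rule and because conditioning reduces entropy. Hence, for nonempty $T$,
\begin{equation}\label{eq:aT}
a(T)\min_{k\in T}u_k\le1 .
\end{equation}

List the numbers $u_k$ as $u_{(1)}\ge\dots\ge u_{(K)}$, and let $T_j$ consist of the indices of the first $j$ of them. Suppose that $\E_\nu\Phi(T_j,B)>\lambda$ for all $j=0,\dots,K$, where $\lambda>0$. Put $y_j=\lambda-\sum_{i>j}u_{(i)}$. Then
\begin{equation}\label{eq:y}
y_j<a(T_j),\qquad y_0<0,\qquad y_K=\lambda,\qquad y_j-y_{j-1}=u_{(j)} .
\end{equation}
By \eqref{eq:aT}, $u_{(j)}y_j<1$ for every $j\ge1$. Let $m$ be the first index with $y_m\ge0$. Then $y_m<u_{(m)}$, so $y_m^2<1$. For $j>m$,
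\[
y_j^2-y_{j-1}^2\le2u_{(j)}y_j<2 .
\]
Adding these inequalities gives $\lambda^2<2K-1$. The supposition therefore fails for $\lambda=\sqrt{2K-1}$, which proves the general bound.

\emph{Equal entropies}: Suppose that all $H_k$ equal $H$. Then $a(T)=h(T)/H$. Part i) of Lemma~\ref{lem:reuse} gives the same rate to every audience, so all multicast messages can be sent to $[K]$ at no extra cost.

Apply \eqref{eq:dual} to the vector whose entry at the $j$th listed index is $h(T_j)-h(T_{j-1})$. It qualifies for the same reason as $x(T)$. Summation by parts, with $u_{(K+1)}=0$, yields
\[
\sum_{j=1}^K(u_{(j)}-u_{(j+1)})\,a(T_j)\le1 .
\]
Assume \eqref{eq:y} again, and let $z_j=\max\{y_j,0\}$. Then $z_0=0$, $z_K=\lambda$, and $0\le z_j-z_{j-1}\le u_{(j)}$. Moreover, $z_j<a(T_j)$ for $j\ge1$, and $u_{(1)}>0$. Therefore
\[
1>\sum_{j=1}^K(u_{(j)}-u_{(j+1)})z_j=\sum_{j=1}^Ku_{(j)}(z_j-z_{j-1})
\ge\sum_{j=1}^K(z_j-z_{j-1})^2\ge\frac{\lambda^2}{K}.
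\]
So the supposition already fails for $\lambda=\sqrt K$. This completes the proof of Theorem~\ref{thm:upper}.

\emph{Deterministic channels}: The first inequality in \eqref{eq:det} follows from Fano's inequality and the concavity of $H(Y_B)$ in $p(x)$. For the second, take the minimizing $p(x)$. Apply Lemma~\ref{lem:marton} once with $U_A=X$ and once with $U_{\{k\}}=Y_k$. This gives i) and ii) of Lemma~\ref{lem:reuse} with $\kappa_{\rm cut}$ in place of $\kappa^*$, and the rest of the argument is unchanged.

\section{Proof of Theorem \ref{thm:lower}}

We compare two random sets of receivers. The first wants the whole source, so it must collect messages of large total rate. The second has small joint entropy, so the channel can deliver little to it. If the second set meets every audience almost as often as the first, then separation is expensive.

\begin{lem}\label{lem:compare}
Consider a linear channel, its matched source, and a set $\cV\subseteq[K]$. Let $I$ and $B$ be random subsets of $\cV$ with the following properties.
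\begin{itemize}
\item[i)] $h(I)=H(S)$ always, and $\P\{k\in I\}=m/|\cV|$ for each $k\in\cV$.
\item[ii)] $h(B)\le D$ always, and every $A\subseteq\cV$ of density $\alpha=|A|/|\cV|$ satisfies
\begin{equation}\label{eq:hit}
\P\{A\cap B\ne\emptyset\}\ge\frac{\alpha}{\alpha+1/q}.
\end{equation}
\end{itemize}
Then
\[
L(S,W)\ge\frac{H(S)}{(1+m/q)D}.
\]
\end{lem}
\begin{IEEEproof}
Take any audience $A$, and let $\alpha=|A\cap\cV|/|\cV|$. By the union bound,
\[
\P\{A\cap I\ne\emptyset\}\le\min\{1,m\alpha\}
\le\Big(1+\frac mq\Big)\frac{\alpha}{\alpha+1/q}
\le\Big(1+\frac mq\Big)\P\{A\cap B\ne\emptyset\}.
\]
Let $R\in\cR(S)\cap\kappa\,\cC(W)$. Multiply by $R_A$, sum over $A$, and use \eqref{eq:src} and \eqref{eq:chn}:
\[
H(S)\le\E\,c_R(I)\le(1+m/q)\,\E\,c_R(B)\le(1+m/q)\,\kappa D .
\]
The claim follows because $\kappa^*=1$.
\end{IEEEproof}

\emph{Source and channel}: Let $q$ be the largest power of two with $q^2\le K$, so that $q\ge2$ and $q>\sqrt K/2$. Identify $q^2$ of the receivers with the plane $\cV=\F_q^2$. Let $d=\lfloor\sqrt{2q}\rfloor-1$, and note that $d<q$. The channel input is a polynomial in two variables over $\F_q$ of total degree at most $d$. Receiver $v\in\cV$ observes its value at $v$. Any remaining receiver observes its value at the origin. Let $S$ be the matched source.

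\emph{The set $I$}: Since $d<q$, the values on $\cV$ determine the polynomial. Hence $H(S)=m$, where $m=\binom{d+2}{2}$, and some set of $m$ points already determines the polynomial. The input space is invariant under translations of the plane, so every translate of that set has the same property. Let $I$ be a uniformly random translate.

\emph{The set $B$}: Let $B$ be a uniformly random line. The restriction of the polynomial to $B$ has degree at most $d$, so $h(B)\le D$ with $D=d+1$. We verify \eqref{eq:hit} by a second moment argument, as in Tanner's bound for expanders~\cite{Tanner}. Let $|A|=a\ge1$ and $\xi=|A\cap B|$. There are $q(q+1)$ lines, with $q+1$ through each point and one through each pair of points. Thus
\[
\E\xi=\frac aq,\qquad \E\,\xi(\xi-1)=\frac{a(a-1)}{q(q+1)}\le\frac{a^2}{q^2}.
\]
By the Cauchy--Schwarz inequality,
\[
\P\{\xi>0\}\ge\frac{(\E\xi)^2}{\E\xi^2}\ge\frac{a}{a+q}=\frac{\alpha}{\alpha+1/q}.
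\]

\emph{Conclusion}: Lemma~\ref{lem:compare} gives
\[
\frac1{L(S,W)}\le\frac{d+1}{m}+\frac{d+1}{q}=\frac2{d+2}+\frac{d+1}{q}
\le\frac2{\sqrt{2q}}+\frac{\sqrt{2q}}{q}=\sqrt{\frac8q}.
\]
Hence $L(S,W)\ge\sqrt{q/8}>K^{1/4}/4$, which proves Theorem~\ref{thm:lower}.

\section{Discussion}

The example of Han and Costa showed that a broadcast channel can exploit correlation that is lost when the sources are first turned into messages. With many receivers, this effect can be polynomially large, and adding more messages does not remove it. It is also bounded: nested multicast and private messages always come within a factor $\sqrt{2K-1}$ of the best joint code.

The main open question is the exponent for arbitrary audiences and nonlinear codes. The cut-set bounds \eqref{eq:src} and \eqref{eq:chn} cannot settle it for the example of Theorem~\ref{thm:tight}. The entropy function of that example is $\min\{|B|,r\}$, which is within a factor $e/(e-1)$ of the coverage function $r(1-(1-1/r)^{|B|})$. Nor should part c) of that theorem be presumed to hold for nonlinear encoders. For compound multiple-antenna broadcast channels, interference alignment is known to give unexpectedly high multicast rates~\cite{GouJafarWang}. A general lower bound of order $\sqrt K$ may require a channel on which such alignment can be excluded at every block length.

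\appendices

\section{Proof of Lemma \ref{lem:marton}}

We use the multivariate covering lemma \cite[Lemma~8.2]{ElGamalKim}. A version for three codebooks is in~\cite{MineroKim}. For each $A\in\cA$, draw $2^{nR'_A}$ sequences i.i.d.\ according to $p(u_A)$, all independently. The lemma states that there is $\delta(\e')$, tending to zero with $\e'$, with the following property. If
\begin{equation}\label{eq:cover}
\sum_{A\in\cF}R'_A>\sum_{A\in\cF}H(U_A)-H(U_A:A\in\cF)+\delta(\e')
\end{equation}
for all nonempty $\cF\subseteq\cA$, then with probability tending to one, some choice of one sequence for each $A$ is jointly $\e'$-typical.

Set $R'_A=\min_{k\in A}I(U_A;Y_k)-R_A-\eta$. For small $\eta>0$ and $\e'>0$, the hypothesis of Lemma~\ref{lem:marton} implies \eqref{eq:cover}, and in particular $R'_A>0$. For each $A$ and each value of $M_A$, generate an independent subcodebook of $2^{nR'_A}$ sequences. The encoder finds a jointly typical tuple in the subcodebooks selected by the messages. It then draws $X^n$ according to the conditional pmf of $X$ given $(U_A:A\in\cA)$.

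For each $A\in\cA$ containing $k$, receiver $k$ looks for the unique subcodebook that holds a sequence jointly $\e$-typical with $Y_k^n$, where $\e>\e'$. The correct subcodebook passes this test with probability tending to one, by the conditional typicality lemma. The other subcodebooks are independent of $Y_k^n$. Since $R_A+R'_A\le I(U_A;Y_k)-\eta$, the packing lemma excludes them when $\e$ is small. Fixing the codebooks and the randomness of the encoder completes the proof.

\section{Proof of Theorem \ref{thm:tight}}

Let $r$ be the largest integer with $r(r-1)\le K$. Then $r\le K$ and
\begin{equation}\label{eq:r}
\sqrt K-\tfrac12<r\le\sqrt K+1,
\end{equation}
and $r=\sqrt K$ when $K$ is a perfect square. Choose distinct points $t_1,\dots,t_K$ in a field $\F_q$. The channel input is a univariate polynomial of degree less than $r$, and receiver $k$ observes its value at $t_k$. The matched source is a random Reed--Solomon codeword, with $h(B)=\min\{|B|,r\}$.

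We first sharpen \eqref{eq:chn}, in the manner of the generalized cut-set bounds of~\cite{Salimi}. If $R\in\kappa\,\cC(W)$ and $|B|=r$, then
\begin{equation}\label{eq:gcs}
\sum_A\max\{1,|A\cap B|\}\,R_A\le\kappa r .
\end{equation}
To see this, take reliable codes of length $N$ with rates tending to $R/\kappa$. Let $M$ be the tuple of all messages, and let $Q_k=(M_A:A\ni k)$. The outputs $Y_B^N$ determine the input, and hence all outputs. So $H(M|Y_B^N)=o(N)$ and $H(Q_k|Y_k^N)=o(N)$. It follows that
\begin{align*}
Nr\ge\sum_{k\in B}H(Y_k^N)
&\ge\sum_{k\in B}H(Q_k)+H(Y_B^N|Q_B)-o(N)\\
&\ge\sum_{k\in B}H(Q_k)+H(M|Q_B)-o(N).
\end{align*}
The messages are independent, so the last line counts $H(M_A)$ exactly $\max\{1,|A\cap B|\}$ times. This proves \eqref{eq:gcs}.

\emph{Part a)}: Let $K=r^2$, and let $R\in\cR(S)\cap\kappa\,\cC(W)$ be supported on the Gray--Wyner family. Averaging \eqref{eq:src} over all sets of size $r$, and then using \eqref{eq:gcs}, gives
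\[
r\le R_{[K]}+\frac1r\sum_kR_{\{k\}}\le\kappa .
\]

\emph{Part b)}: Let $R\in\cR(S)\cap\kappa\,\cC(W)$ be supported on a laminar family $\cA$. The members of $\cA$ form a forest under inclusion, so the receivers can be ordered to make every member an interval. Close this order into a cycle. Let $B$ consist of $r$ cyclically consecutive receivers, starting at a uniformly random position. For $A\in\cA$, put $p_A=\P\{A\cap B\ne\emptyset\}$. Then $Kp_A\le|A|+r-1$, and
\[
\E\max\{1,|A\cap B|\}=\frac{r|A|}{K}+1-p_A\ge rp_A-\frac{r(r-1)}{K}+1-p_A\ge(r-1)p_A .
\]
Averaging \eqref{eq:gcs} and using \eqref{eq:src}, we obtain
\[
\kappa r\ge(r-1)\,\E\,c_R(B)\ge(r-1)r .
\]
Hence $L_\cA\ge r-1>\sqrt K-3/2$.

\emph{Part c)}: We count the zeros of a determinant with multiplicity, an idea used for rank extractors and subspace designs in~\cite{GabizonRaz,GuruswamiKopparty}.

Take a linear code of length $N$ in which $M_A$ consists of $d_A$ symbols of $\F_q$. Its encoder is a matrix $G(t)$ of polynomials of degree less than $r$, with $N$ rows and one column for each message symbol. Receiver $k$ observes $G(t_k)$ times the message vector. Suppose that the error probability is below $1/2$. Then each column of $G(t_k)$ that receiver $k$ wants lies outside the span of all the other columns. Otherwise, the corresponding symbol would be uniform given the output.

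Let $J$ be a maximal set of columns that are linearly independent over the field $\F_q(t)$. Then $|J|\le N$. Let $b_k$ be the number of columns outside $J$ that receiver $k$ wants. All minors of $G(t)$ of order greater than $|J|$ vanish identically, so
\[
|J|\ge\rank G(t_k)\ge\rank G_J(t_k)+b_k .
\]
Choose a square submatrix of $G_J(t)$ of order $|J|$ whose determinant $\Delta(t)$ is not the zero polynomial. At $t_k$, this submatrix has a kernel of dimension at least $b_k$. After invertible column operations over $\F_q$, it has $b_k$ columns divisible by $t-t_k$. Hence $(t-t_k)^{b_k}$ divides $\Delta$, and
\[
\sum_kb_k\le\deg\Delta\le(r-1)N .
\]
Give each column of $M_A$ the weight $\min\{1,r|A|/K\}$. The columns in $J$ have total weight at most $N$, and the others have total weight at most $(r/K)\sum_kb_k$. Therefore
\[
\sum_A\min\Big\{1,\frac{r|A|}{K}\Big\}\,d_A\le N\Big(1+\frac{r(r-1)}{K}\Big).
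\]

Now let $R\in\cR(S)\cap\kappa\,\cC_{\rm lin}(W)$, and let $B$ be a uniformly random set of size $r$. By \eqref{eq:src} and the union bound,
\[
r\le\E\,c_R(B)\le\sum_A\min\Big\{1,\frac{r|A|}{K}\Big\}R_A\le\kappa\Big(1+\frac{r(r-1)}{K}\Big).
\]
By \eqref{eq:r}, $(r-\sqrt K)^2\le r$, which is the same as $K+r(r-1)\le2r\sqrt K$. Hence $\kappa\ge\sqrt K/2$.

\section{Proof of Theorem \ref{thm:many}}

For the upper bound, combine $H(S)e_{[K]}\in\cR(S)$ with part i) of Lemma~\ref{lem:reuse}.

For the lower bound, fix an integer $s\ge2$ and put $\ell=rs$. The receivers are the $s$-dimensional subspaces of $\F_q^{\ell}$, and $\cV$ is the set of all of them. The channel input is a linear functional on $\F_q^\ell$. Each receiver observes its restriction to the corresponding subspace. The matched source has $H_k=s$ and $H(S)=rs$.

Let $I$ consist of $r$ complementary subspaces, moved by a uniformly random invertible linear map. Condition i) of Lemma~\ref{lem:compare} holds with $m=r$. Let $B$ consist of the receivers contained in a uniformly random subspace of dimension $s+1$. Then $h(B)=s+1$.

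To verify \eqref{eq:hit}, write $\langle j\rangle=(q^j-1)/(q-1)$. Let $\Gamma$ be the adjacency matrix of the Grassmann graph, which joins two receivers when their intersection has dimension $s-1$. By \cite[Theorem~9.3.3]{BCN}, its distinct eigenvalues, in decreasing order, are
\[
\theta_j=q^{j+1}\langle s-j\rangle\langle\ell-s-j\rangle-\langle j\rangle,\qquad 0\le j\le s,
\]
and $\theta_0$ is simple. Draw two receivers independently and uniformly from $B$. Each is uniform on $\cV$, and the transition matrix from one to the other is
\[
\frac{\Gamma+\langle\ell-s\rangle\,\mathrm{Id}}{\langle s+1\rangle\langle\ell-s\rangle}.
\]
Its second largest eigenvalue is
\[
\frac{q\langle s\rangle\langle\ell-s-1\rangle}{\langle s+1\rangle\langle\ell-s\rangle}\le\frac1q .
\]
So $\xi=|A\cap B|/|B|$ satisfies $\E\xi=\alpha$ and $\E\xi^2\le\alpha^2+\alpha/q$. The Cauchy--Schwarz inequality gives \eqref{eq:hit}. By Lemma~\ref{lem:compare},
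\[
L(S,W)\ge\frac{rs}{(1+r/q)(s+1)},
\]
which exceeds $r-\e$ when $q$ and $s$ are large.

\section{Proof of Theorem \ref{thm:zero}}

Put $R^0_A=H(C_A|C_{>A})$. Let $M_A$ be a function of $C_A^n$, of rate $R_A^0+o(1)$, from which $C_A^n$ can be recovered given $C_{>A}^n$ with vanishing error probability. Receiver $k$ can decode $C_A^n$ for all $A\ni k$, in order of decreasing $|A|$, and it ends with $S_k^n$. Thus $R^0\in\cR(S)$, and by \eqref{eq:src},
\begin{equation}\label{eq:R0}
\sum_AR_A^0\ge H(S).
\end{equation}

\emph{Sufficiency}: Assume \eqref{eq:zero}. The messages just defined have joint entropy at least $n\sum_AR_A^0-o(n)$. So for every family $\cF$,
\[
H(M_A:A\in\cF)\ge n\sum_{A\in\cF}R_A^0-o(n).
\]
Take reliable joint codes of length $N=\lfloor\kappa n\rfloor$, with $\kappa>\kappa^*$. For $k\in A$, the message $M_A$ is a function of $S_k^n$, so $H(M_A|Y_k^N)=o(n)$. As in Lemma~\ref{lem:reuse}, apply Lemma~\ref{lem:marton} to $N$ channel uses, with $U_A=M_A$ for every $A$ such that $R_A^0>0$. This gives $R^0\in\kappa^*\cC(W)$, and so $L(S,W)=1$.

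\emph{Necessity}: Assume that $L(S,W)=1$ for every $W$. Fix $\e>0$ and a large integer $m$. Consider the channel whose input is an $\e$-typical source block $s^m$ together with a bit $b$, and whose $k$th output is $(s_k^m,b)$. Typical source blocks can be sent uncoded. A block is atypical with probability exponentially small in $m$, so the positions and values of the atypical blocks can be compressed into the bits $b$. Hence $\kappa^*\le1/m$. Also, $\log_2|\mathcal Y_B|\le m(1+\e)h(B)+1$.

Apply \eqref{eq:chn} to this channel, and let $m\to\infty$ and $\e\to0$. Since $\cR(S)$ is closed, there is $R\in\cR(S)$ with $c_R(B)\le h(B)$ for all $B$. Take reliable source codes, with messages now denoted by $M_A$, at rates $R_A+o(1)$. The constraints for $B=\{k\}$ and for $B=[K]$ imply, respectively,
\begin{align}
H(M_A|S_k^n)&=o(n)\quad\text{for }k\in A,\label{eq:func}\\
\sum_AH(M_A)-H(M_A:A\ne\emptyset)&=o(n).\label{eq:indep}
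\end{align}

We need the following form of the G\'acs--K\"orner theorem. If $(P^n,Q^n)$ is an i.i.d.\ pair with common part $C$, and $H(M|P^n)+H(M|Q^n)=o(n)$, then $H(M|C^n)=o(n)$. For completeness, we recall why. With $V_i=(M,P^{i-1},Q^{i-1},C_{i+1}^n)$, the chain rule gives
\begin{align*}
\sum_iI(V_i;P_i,Q_i|C_i)&=I(M;P^n,Q^n|C^n)=H(M|C^n)-o(n),\\
\sum_i\big[I(V_i;P_i|Q_i)+I(V_i;Q_i|P_i)\big]&\le H(M|Q^n)+H(M|P^n)=o(n).
\end{align*}
Introduce a time-sharing variable, bound the cardinality of the resulting auxiliary variable by the support lemma, and pass to any convergent subsequence. The limit $V$ satisfies $I(V;P|Q)=I(V;Q|P)=0$. Its conditional pmf given $(P,Q)$ is then a function of $P$ and also of $Q$, and hence of $C$. So $I(V;P,Q|C)=0$, as required.

The variable $C_{A\cup\{k\}}$ is the common part of $C_A$ and $S_k$. Repeated application of this fact to \eqref{eq:func} therefore gives
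\begin{equation}\label{eq:MC}
H(M_A|C_A^n)=o(n).
\end{equation}
In the other direction, write $M_\cF=(M_A:A\in\cF)$. For any random variable $Z$ and any families $\cF$ and $\cG$,
\[
H(Z|M_{\cF\cap\cG})\le H(Z|M_\cF)+H(Z|M_\cG)+I(M_\cF;M_\cG|M_{\cF\cap\cG}).
\]
The last term is $o(n)$ by \eqref{eq:indep}. Each receiver in $A$ recovers $C_A^n$ from its own messages. Intersecting their families, we obtain $H(C_A^n|M_{A'}:A'\supseteq A)=o(n)$. Together with \eqref{eq:MC}, this yields
\[
nR_A^0=H(C_A^n|C_{>A}^n)\le H(M_A)+\sum_{A'\supsetneq A}H(M_{A'}|C_{A'}^n)+o(n)\le nR_A+o(n).
\]
Hence $\sum_AR_A^0\le c_R([K])\le H(S)$. In view of \eqref{eq:R0}, this proves \eqref{eq:zero}.

\end{document}
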